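# How Many Samples per Domain Does It Take to Verify Invariance?

Claude

*Autonomous unpublished manuscript*

## Abstract

One classifier can be optimal in all training domains only if the domains are *invariant*, meaning that they share a Bayes classifier. We determine how many samples per domain are needed to verify this from data. Consider $E$ domains with noise margin $m$ whose Bayes classifiers lie in a class of VC dimension $d$. The task is to distinguish invariance from the case in which every member of the class has average excess risk at least $\epsilon$. Up to powers of $\ln(1/\epsilon)$, the worst-case number of samples per domain is

$$\frac d\epsilon\left(\frac1{m\Lambda^3}+\frac1\Lambda+\sqrt\epsilon\right),\qquad \Lambda=1+\frac{\ln E}{d}.$$

Verification is therefore as costly as learning each domain separately until $E$ is exponential in $d$. The requirement then passes through two logarithmic regimes and stops at an irreducible intercept $d/\sqrt\epsilon$, which does not depend on the margin. Linear classifiers attain this intercept. We also prove a lower bound for every VC class, and show that it is tight up to logarithms for the easiest class.

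## 1 Introduction

Much of domain generalization (DG) assumes that some prediction rule is optimal in every domain. This follows from covariate shift, motivates invariant prediction (Peters et al., 2016), and is the constraint in invariant risk minimization (Arjovsky et al., 2019). Datasets with many small domains raise a basic question about the assumption: can a large number of domains make up for having too few samples to check any one of them?

Dwork et al. (2025) characterize the number of domains needed for DG when each is sampled heavily. Zheng (2026) asks how large each domain must be. That paper gives every domain its own Bayes classifier and measures a learner by its average loss relative to these classifiers. It proposes a criterion of the form $N\gtrsim 1/(\epsilon^2E)+d/(m\epsilon)$ for assessing datasets. The criterion is obtained from an upper bound, so it does not show that an intercept is necessary. Moreover, the relative loss cannot fall below a quantity $\Delta$, the price of using one classifier for all domains. Pooled empirical risk minimization (ERM) approaches $\Delta$ with one sample per domain. What is difficult is to know whether $\Delta$ is small.

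We find the sample complexity of this assessment problem. Our contributions are as follows.

- **A scaling law with matching bounds.** We give a test for every VC class and prove it optimal in the worst case, simultaneously in $E,d,m,\epsilon$, up to powers of $\ln(1/\epsilon)$ (Theorems 1 and 2).
- **The intercept for linear classifiers.** No number of domains allows fewer than order $d/\sqrt\epsilon$ samples per domain. For monotone conjunctions with a fixed margin and $d\ge\ln(1/\epsilon)$, we determine the whole law up to constants (Theorem 3).
- **A lower bound for every class.** With polynomially many domains, every VC class requires $d/(m\epsilon)$ samples per domain up to logarithms. With arbitrarily many, it requires order $\sqrt{d/\epsilon}$ (Theorem 4).

## 2 Theoretical Results

### 2.1 Preliminaries

Let $\mathcal H$ be a class of maps $\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$, satisfying the usual measurability conditions. A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$. Its regression function is $\eta$ and its Bayes classifier is $s_P=\mathbf 1\{\eta>1/2\}$. Write

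$$\mathrm{err}_P(h)=P(h(X)\ne Y),\qquad \ell_P(h)=\mathrm{err}_P(h)-\mathrm{err}_P(s_P).$$

Let $\mathcal P(\mathcal H,m)$ consist of the domains for which $|2\eta-1|\ge m$ almost surely and $s_P$ agrees almost surely with a member of $\mathcal H$. Such domains satisfy

$$\ell_P(h)\ge m\,P(h\ne s_P).\tag{1}$$

We observe $N$ independent samples from each of $P_1,\dots,P_E\in\mathcal P(\mathcal H,m)$. The input distributions are unrestricted. Define

$$\Delta=\inf_{h\in\mathcal H}\frac1E\sum_{i=1}^E\ell_{P_i}(h).$$

The domains are *invariant* if some $h^*\in\mathcal H$ has $\ell_{P_i}(h^*)=0$ for all $i$. A *test* must accept invariant domains and reject domains with $\Delta\ge\epsilon$, each with probability at least $2/3$. Let $N^*(E)$ be the least $N$ for which a test exists.

All our bounds use the function

$$\Psi_m(J,\epsilon,E)=\frac J\epsilon\left(\frac1{m\Lambda^3}+\frac1\Lambda+\sqrt\epsilon\right),\qquad\Lambda=1+\frac{\ln E}J.$$

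Multiplying $J$ by $\kappa\ge1$ multiplies $\Psi_m$ by at most $\kappa^4$. Multiplying $\epsilon$ by $\kappa$ divides it by at most $\kappa$.

The letters $c,C$, with or without subscripts, denote positive absolute constants. Throughout, $m\le1/2$, $\epsilon\le c_0m$ and $E\ge E_0$, where $c_0$ is a small and $E_0$ a large absolute constant. The lemmas are in the appendix.

### 2.2 Upper Bounds

The test does not need to learn the individual domains. In each domain it guesses a challenger to the candidate classifier and holds many short duels between the two. A Chebyshev polynomial of the outcomes then detects even an exponentially rare successful guess.

**Theorem 1.** *We have $N^*(E)\le C\,\Psi_m(J,\epsilon',E)$ in each of the following cases:*

1. *$\mathcal H$ is arbitrary, $J=d\ln^2(1/\epsilon)$ and $\epsilon'=\epsilon$.*
2. *$\mathcal H$ is finite, $J=\ln(|\mathcal H|/\epsilon)$ and $\epsilon'=\epsilon$.*
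3. *$\mathcal H$ is the class of all classifiers on $d$ points, $J=\ln(d/\epsilon)$ and $\epsilon'=\epsilon/d$.*

**Proof.** Let $C_2$ be a large constant, fixed at the end.

*Few domains: $\ln E\le C_2J$.* We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a family of events with growth function $S$, it states that with probability at least $1-\delta$, every event $A$ in the family satisfies

$$|\hat P(A)-P(A)|\le C\big(\sqrt{P(A)\gamma}+\gamma\big),\qquad\gamma=\ln(8S(2N)/\delta)/N.$$

Apply it in each domain, with $\delta=1/(6E)$, to the families $\{h\ne s_P,\,Y=s_P\}$ and $\{h\ne s_P,\,Y\ne s_P\}$. By (1), the empirical relative losses satisfy

$$|\hat\ell_i(h)-\ell_{P_i}(h)|\le\tfrac12\ell_{P_i}(h)+C\gamma/m\qquad\text{for all }i\text{ and }h\in\mathcal H.$$

Since $S(2N)\le\min\{|\mathcal H|,(2eN/d)^d\}$, taking $N=CJ/(m\epsilon')$ makes the last term at most $\epsilon/8$. The observable quantity

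$$\frac1E\sum_i\Big[\widehat{\mathrm{err}}_i(h)-\inf_{g\in\mathcal H}\widehat{\mathrm{err}}_i(g)\Big]$$

is then at most $\epsilon/8$ at a shared Bayes classifier. It is at least $3\epsilon/8$ at every $h$ with average relative loss at least $\epsilon$. Minimizing it over $h$ gives a test. Here $\Lambda\le1+C_2$, so $N\le C\Psi_m(J,\epsilon',E)$.

*Many domains: $\ln E>C_2J$.* We proceed in four steps.

*Step 1: the challenger.* Using at most $CJ$ samples of a domain $P$ and independent randomness, we choose a classifier $g$ with the following property. For each $h\in\mathcal H$ with $\ell_P(h)\ge\epsilon/2$, with probability at least $e^{-C_1J}$,

$$t:=\mathrm{err}_P(h)-\mathrm{err}_P(g)\ \ge\ \tfrac14\max\{\epsilon',\ m\,P(h\ne g)\}.\tag{2}$$

In case 1, Lemma 6 gives $P(g\ne s_P)\le\epsilon/4$ with this probability. Then $t\ge\ell_P(h)/2\ge\epsilon/4$, and (1) gives $P(h\ne g)\le 2t/m+\epsilon/4\le4t/m$.

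In case 2, choose $g$ uniformly from $\mathcal H$. It equals $s_P$ almost surely with probability at least $1/|\mathcal H|$.

In case 3, flip $h$ at a uniformly random point. Some point contributes at least $\epsilon/(2d)$ to $\ell_P(h)$, and flipping it gives (2).

*Step 2: the duels.* Put

$$\zeta=\frac\epsilon2e^{-C_1J},\qquad\Lambda_0=\min\Big\{\Lambda,\frac1{\sqrt{\epsilon'}}\Big\},\qquad k=\Big\lceil\frac{J\Lambda_0}{100}\Big\rceil,\qquad\rho=\Big(\frac{100(C_1+5)}{\Lambda_0}\Big)^2.$$

Taking $C_2$ large and $c_0$ small makes $\rho$ smaller than any prescribed constant. Also $\zeta\ge e^{-(C_1+2)J}$.

Take $2k$ fresh groups of samples from the domain, each of size

$$n=\big\lceil C\big(\rho^2/(m\epsilon')+\rho/\epsilon'\big)\big\rceil.$$

Let $W_l\in\{-1,0,1\}$ be the sign of the number of errors of $h$ minus that of $g$ in group $l$. Given $g$, these variables are independent with a common mean $w$. By Lemma 5, $w\le0$ if $h$ is a Bayes classifier, and $w\ge\rho$ if (2) holds. The total number of samples is at most

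$$CJ+2kn\le\frac{CJ}{\epsilon'}\Big(\frac1{m\Lambda_0^3}+\frac1{\Lambda_0}\Big)\le C\Psi_m(J,\epsilon',E),$$

where we used $\epsilon'\Lambda_0^2\le1$ and $\epsilon'\le m$.

*Step 3: amplification.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and define

$$q(w)=\frac{T_k(1+2w)^2}{T_k(1+2\rho)^2}=\sum_{j=0}^{2k}q_jw^j.$$

Then $q\ge0$ everywhere and $q\ge1$ on $[\rho,1]$. Since $T_k(1+2\rho)\ge e^{k\sqrt\rho}/2$, we have $q\le\zeta/4$ on $[-1,0]$.

In domain $i$ compute

$$\varphi_i(h)=\sum_{j=0}^{2k}q_jW_1\cdots W_j.$$

Given $g$, its mean is $q(w)$. All roots of $q$ are negative, so its coefficients are nonnegative. Hence $|\varphi_i|\le q(1)\le36^k\le E^{1/10}$.

*Step 4: the test.* Let $\bar\varphi(h)=E^{-1}\sum_i\varphi_i(h)$, and accept if $\inf_{h\in\mathcal H}\bar\varphi(h)\le\zeta/2$.

At a shared Bayes classifier, $\mathbb E\bar\varphi(h^*)\le\zeta/4$. If $h$ has average relative loss at least $\epsilon$, then $\ell_{P_i}(h)\ge\epsilon/2$ in at least an $\epsilon/2$ fraction of the domains. Therefore $\mathbb E\bar\varphi(h)\ge\zeta$.

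The $\varphi_i$ are independent and depend on $h$ only through its values on the sample. Symmetrization and Sauer's lemma give

$$\mathbb E\sup_h|\bar\varphi(h)-\mathbb E\bar\varphi(h)|\le CE^{1/10}\sqrt{\frac{d\ln(EN+1)}E}.$$

Both $d$ and $N$ are at most $e^{CJ}$. For large $C_2$, the right side is therefore at most $E^{-1/4}\le\zeta/12$. By Markov's inequality, the supremum is at most $\zeta/4$ with probability at least $2/3$, and the test is then correct. ∎

**Remarks.** (a) Both tests produce a certificate: with probability at least $2/3$, every $h$ that passes has average relative loss below $\epsilon$. (b) The proof uses the margin only through (1).

### 2.3 Matching Lower Bounds

Theorems 2 and 3 share a construction. Let $Z$ be a finite set of inputs, let $U$ be uniform on $Z$, and let $x_0\notin Z$ be another input. Assume that some member of $\mathcal H$ vanishes on $Z\cup\{x_0\}$.

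Put $\Omega=(Z\cup\{x_0\})\times\{0,1\}$. Let $\mathcal N$ be the compact convex set of distributions on $\Omega$ with

$$(1-m)P(x,0)\ge(1+m)P(x,1)\quad\text{for all }x.$$

Domains in $\mathcal N$ have margin $m$ and share the Bayes classifier $0$.

Set $a=4000\epsilon$. For $G:Z\to[-1,4]$ and $x\in Z$, define

$$P_G(x,1)=\frac{a(1-m^2)}{4m}U(x),\qquad P_G(x,0)=\Big(\frac{a(1+m)^2}{4m}+aG(x)\Big)U(x).$$

Put the remaining mass, which is at least $1/2$, on $(x_0,0)$. If $G$ takes values in $\{-1\}\cup[0,4]$, then $P_G$ has margin $m$ and Bayes classifier $\mathbf 1\{G=-1\}$, and

$$|P_G(x,1)-P_G(x,0)|\ge aU(x)/4.\tag{3}$$

A *planted family* is a random function $G_w$ of this kind with two properties. Its Bayes classifier lies in $\mathcal H$. The Bayes classifiers of two independent copies disagree, on average, on at least $1/17$ of $Z$.

Call $f(P)=\langle\phi,P^{\otimes N}\rangle$ *admissible* if $\phi:\Omega^N\to\mathbb R$ satisfies $|\phi|\le100E$ and $|f|\le1$ on $\mathcal N$. By Lemma 9, to prove $N^*(E)>N$ it suffices to show

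$$\mathbb E_wf(P_{G_w})\le2\quad\text{for every admissible }f.\tag{4}$$

We prove (4) by Taylor expansion. Fix a constant $b\in[0,4]$ and let $\bar P=P_b\in\mathcal N$. For $v\in\mathbb R^Z$, write

$$u(v)=\sum_xv(x)\big(\delta_{(x,0)}-\delta_{(x_0,0)}\big),\qquad f(\bar P+u(v))=f(\bar P)+\sum_{j=1}^NK_j(v,\dots,v),$$

where $K_j$ is a symmetric $j$-linear form. Put $v_w=a(G_w-b)U$ and

$$\tau_j=\mathbb E_wK_j(v_w,\dots,v_w),\qquad M_j(x_1,\dots,x_j)=\mathbb E_w\prod_{l=1}^j(G_w(x_l)-b).$$

Since $P_{G_w}=\bar P+u(v_w)$, condition (4) follows from $\sum_j\tau_j\le1$. Multilinearity gives

$$|\tau_j|\le a^j\,\|M_j\|_{L^1(U^j)}\max_{x_1,\dots,x_j}|K_j(\delta_{x_1},\dots,\delta_{x_j})|.\tag{5}$$

We will also use the following estimate, valid for every $F:Z\to\mathbb R$:

$$\sum_{\omega:\,\bar P(\omega)>0}\frac{u(FU)(\omega)^2}{\bar P(\omega)}\le\Big(\frac{4m}a+2\Big)\|F\|_{L^2(U)}^2\le\frac{6m}a\|F\|^2_{L^2(U)}.\tag{6}$$

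Below, $C_0\ge1$ is the constant of Lemma 11.

**Theorem 2 (Worst-case class).** *Let $\mathcal H$ be the class of parities $x\mapsto\langle w,x\rangle\bmod2$ on $\{0,1\}^d$. If $J=d/\log_2(e/m)\ge1$, then*

$$N^*(E)\ge c\,\Psi_m(J,\epsilon,E).$$

**Proof.** Take $x_0=0$, $Z=\{0,1\}^d\setminus\{0\}$ and $b=0$. Let $G_w(x)=(-1)^{\langle w,x\rangle}$ with $w$ uniform. This is a planted family. The function $M_j$ is the indicator of $x_1+\dots+x_j=0$ modulo $2$, so $\|M_j\|_1\le2^{1-d}$.

Put $r=4C_0a$ and suppose $N\le c\Psi_m(J,\epsilon,E)$. For small $c$,

$$3(r/a)N\le\Psi_m(J,r,E)\le\Psi_1(J,rm,E).$$

Thus Lemma 11(ii) applies with radius $r$, and Lemma 11(i) applies with radius $rm$.

For $j>J$, write $G_wU$ as a difference of two vectors between $0$ and $U$. Expanding $K_j$ and applying Lemma 11(ii) gives $|\tau_j|\le(2aC_0/r)^j=2^{-j}$.

For $j\le J$, use (5), Lemma 11(i) and $(J/j)^{2j}\le e^J$. These give

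$$|\tau_j|\le2^{1-d}\Big(\frac{aC_0J^2}{rmj^2}\Big)^j\le2^{1-d}\,4^{-j}(e/m)^J\le2^{-j}.$$

Summing over $j$ proves (4). ∎

**Remarks.** (a) Parities have VC dimension $d$. For $d\ge\log_2(e/m)$, Theorems 1 and 2 therefore identify the worst case as $\Psi_m(d,\epsilon,E)$, up to powers of $\ln(1/\epsilon)$. (b) The gap does not grow with $d$ or $E$.

The intercept is also attained by the most commonly used classifiers.

**Theorem 3 (Linear classifiers).** *Let $d\ge6$. If $\mathcal H$ is the class of monotone conjunctions on $\{0,1\}^d$ or the class of affine halfspaces in $\mathbb R^d$, then*

$$N^*(E)\ge c\,\Phi,\qquad\Phi=\frac d\epsilon\left(\frac1{m+(\ln E)/d}+\sqrt\epsilon\right).$$

**Proof.** Conjunctions are halfspaces, so one construction covers both classes.

*The planted family.* Let $n=\lfloor(d-1)/5\rfloor\ge d/10$. Form five blocks of $n$ variables and reserve one further variable. Identify $(i_1,\dots,i_5)\in Z=[n]^5$ with the input that is zero at position $i_l$ of each block $l$ and one elsewhere. Let $x_0$ be the zero vector. The conjunction of all variables vanishes on $Z\cup\{x_0\}$.

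Draw independent uniform signs $w_{l,i}$. For $x=(i_1,\dots,i_5)$, put $\sigma_l=w_{l,i_l}$ and

$$G_w(x)=2-\tfrac12\,\sigma_1\cdots\sigma_5\,(1+\sigma_1+\dots+\sigma_5).$$

When $0,1,2,3,4,5$ of the signs are negative, its value is $-1,4,1,2,3,0$, respectively. The Bayes classifier is thus the conjunction of the reserved variable and the variables with $w_{l,i}=-1$. It equals one at a given $x\in Z$ with probability $1/32$, so this is a planted family. Take $b=2$.

*Its moments.* Every monomial of $G_w(x)-2$ contains at least four of the five signs. Hence $M_j(x_1,\dots,x_j)=0$ if some tuple has two entries that no other tuple shares in the same block.

Otherwise, at least $4j$ of the $5j$ entries are shared, so at least $2j$ entries repeat an earlier entry of their block. Under $U^j$, each entry is a repeat with conditional probability at most $j/n$. A union bound gives $U^j(M_j\ne0)\le2^{5j}(j/n)^{2j}$. Since $|M_j|\le3^j$,

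$$\|M_j\|_1\le\big(96\min\{1,j/n\}^2\big)^j,\qquad\|M_j\|_2^2\le(288j/n)^j.\tag{7}$$

*Low-order terms.* Suppose $N\le c\Phi$. Set $J=\min\{n,\ln E\}$ and $r=288C_0a(J/n)^2$. If $J=n$, then

$$\Psi_1(J,r,E)\ge\frac{n^2}{2r\ln E}+\frac n{\sqrt r}.$$

If $J<n$, then $\Psi_1(J,r,E)\ge J/(2r)$ and

$$\Phi\le2\min\Big\{\frac{d^2}{\epsilon\ln E},\frac d{m\epsilon}\Big\}.\tag{8}$$

In both cases $2N\le\Psi_1(J,r,E)$ for small $c$. Now (5), (7) and Lemma 11(i) give $|\tau_j|\le3^{-j}$ for $j\le J$. If $J=n$, they give this for all $j$, and (4) follows.

*High-order terms when $J=\ln E<n$.* For $T\subseteq[N]$, define

$$\xi_T(\omega_1,\dots,\omega_N)=\mathbb E_w\prod_{l\in T}\frac{u(v_w)(\omega_l)}{\bar P(\omega_l)}.$$

These functions are orthogonal in $L^2(\bar P^{\otimes N})$ because $u(v_w)$ has total mass zero. In that space, $\tau_j=\sum_{|T|=j}\langle\phi,\xi_T\rangle$.

By (6), the map $F\mapsto u(aFU)/\bar P$ has squared operator norm at most $6ma$. Its $j$-th tensor power sends $M_j$ to $\xi_T$ for $|T|=j$. Therefore

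$$\sum_{|T|=j}\|\xi_T\|_2^2\le\binom Nj(6ma)^j\Big(\frac{288j}n\Big)^j\le\Big(\frac{CNma}n\Big)^j\le e^{-16j}.$$

The last step uses (8) and small $c$. Cauchy–Schwarz now gives $\sum_{j>J}\tau_j\le100E\cdot2E^{-8}\le1/2$. The low-order terms also sum to at most $1/2$, which proves (4). ∎

**Remarks.** (a) For conjunctions with $d\ge\ln(1/\epsilon)$, case 2 of Theorem 1 matches this bound up to constants if $\ln E\le md$ or $\ln E\ge d/\sqrt m$. For fixed $m$, it matches for all $E$. In particular, the intercept is $\Theta(d/\sqrt\epsilon)$. (b) Halfspaces have VC dimension $d+1$, so the same statements hold for them up to powers of $\ln(1/\epsilon)$.

We finally show that no class of large VC dimension is easy.

**Theorem 4 (Every class).** *Every class with VC dimension $d\ge2$ satisfies*

$$N^*(E)\ge c\left(\frac d{m\epsilon\ln^3(Ed)}+\frac d{\epsilon\ln(Ed)}+\sqrt{\frac d\epsilon}\right).$$

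**Proof.** Let $x_0,\dots,x_n$ be shattered, where $n=d-1$. In this proof, set $a=C_3\epsilon$ for a large constant $C_3$, and put

$$r=\frac an,\qquad p_1=\frac{r(1-m^2)}{4m},\qquad p_0=\frac{r(1+m)^2}{4m}.$$

For $\mathbf t\in(\{-r\}\cup[0,1/2])^n$, let $Q_{\mathbf t}$ put mass $1$ on $(x_0,0)$, mass $p_1$ on $(x_l,1)$ and mass $p_0+t_l$ on $(x_l,0)$, for $l=1,\dots,n$. Write $|Q_{\mathbf t}|$ for its total mass.

The domain $P_{\mathbf t}=Q_{\mathbf t}/|Q_{\mathbf t}|$ lies in $\mathcal P(\mathcal H,m)$. Its Bayes label at $x_l$ is one exactly when $t_l=-r$. The two masses of $Q_{\mathbf t}$ at $x_l$ differ by at least $r/4$.

Let $E'=e^{20}Ed$ and $\Psi=\Psi_m(1,r,E')$. It suffices to rule out $N\le\Psi/600$.

*One point.* Put $\nu=8N$ and $K=64N$. Let $V(t)\in\mathbb R^{K+1}$ list the probabilities of $0,\dots,K$ under the Poisson law with mean $\nu(p_0+t)$.

Suppose $|\phi|\le100E'$ and $\psi(t)=\langle\phi,V(t)\rangle$ satisfies $|\psi(t)|\le1+t/r$ on $[0,1/2]$. For complex $t$,

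$$|\psi(t)|\le100E'\,e^{\nu(|p_0+t|-p_0-\operatorname{Re}t)}\le100E'\,e^{2\nu\min\{|t|,\,m|t|^2/r\}}.$$

Here we used $|p_0+t|\le p_0+\operatorname{Re}t+|t|^2/(2p_0)$.

Also, $e^{\nu t}\psi(t)$ is a polynomial of degree at most $K$, bounded by $e^{\nu/2}/r$ on $[0,1/2]$. By inequality (9) of the appendix, for $|t|\le1/2$,

$$\ln|\psi(t)|\le\nu+2K+\ln(1/r)\le136N+\tfrac34r^{-1/2}\le\Psi.$$

Lemma 10 gives $|\psi(-r)|\le e^{20}$. Apply Lemma 8 to the vectors $V(t)/(1+t/r)$. It gives a finitely supported signed measure $\lambda=\lambda_+-\lambda_-$ on $[0,1/2]$ with

$$\Big\|V(-r)-\int V\,d\lambda\Big\|_1\le\frac1{100Ed},\qquad\int(1+t/r)\,d|\lambda|\le e^{20}.$$

Let $z=2+\lambda_-([0,1/2])$, and define

$$\pi_1=(\delta_{-r}+\delta_0+\lambda_-)/z,\qquad\pi_0=(\delta_0+\lambda_+)/z.$$

The first is a probability measure. The second need not be normalized.

*All points.* For $i=0,1$, weight $\mathbf t$ by $\pi_i^{\otimes n}$ and draw independent Poisson counts with means $\nu Q_{\mathbf t}$. Restrict to the event $\Gamma$ that the total count lies in $[N,K]$. The two resulting measures on count vectors have $\ell_1$ distance at most

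$$\Big(1+\frac1{200Ed}\Big)^n-1\le\frac1{100E}.$$

If $|Q_{\mathbf t}|\le2$, the total count has mean in $[8N,16N]$. Markov's and Chebyshev's inequalities then give $\Pr(\Gamma\mid\mathbf t)\ge1/2$.

Put $\kappa=1/(2+e^{20})$. For small $c_0$, Markov's inequality gives

$$\pi_1^{\otimes n}(|Q_{\mathbf t}|>2)\le a/m+e^{20}a\le\kappa/4.$$

In particular, $\Gamma$ has mass at least $1/4$ when $i=1$.

Let $\Pi_i$ be the law of $P_{\mathbf t}$ when $\mathbf t$ has probability proportional to $\Pr(\Gamma\mid\mathbf t)\,\pi_i^{\otimes n}(\mathbf t)$. Given $\mathbf t$ and the total count, the Poisson points in random order are independent samples of $P_{\mathbf t}$. Keeping the first $N$ shows that the mixtures $\int P^{\otimes N}d\Pi_i$ are within total variation $1/(25E)$. The support of $\Pi_0$ is invariant.

*Separation.* Under two independent draws from $\pi_1^{\otimes n}$, the Bayes classifiers disagree on an expected fraction $(2/z)(1-1/z)\ge\kappa$ of $x_1,\dots,x_n$. Restricting to pairs whose masses are both at most $2$ leaves at least $\kappa/2$.

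On these pairs, reweighting to $\Pi_1$ loses a factor of at most $4$. The separation defined in Lemma 7 is at least $a/8$ times the disagreement fraction. Hence $\mathbb E\min\{\mathrm{sep},a\}\ge\kappa a/64$. Lemma 7 completes the proof with $C_3=384/\kappa$. ∎

**Remarks.** (a) If $E$ is polynomial in $d/\epsilon$, Theorems 1 and 4 give $N^*(E)=d/(m\epsilon)$ for every class, up to powers of $\ln(d/\epsilon)$. (b) By case 3 of Theorem 1, the class of all classifiers on $d$ points attains Theorem 4 for all $E$, up to such powers. (c) Thus VC dimension alone does not determine the intercept. Up to logarithms, it ranges from $\sqrt{d/\epsilon}$ to $d/\sqrt\epsilon$, and both ends occur.

### 2.4 Discussion

**(1) The four regimes.** Up to powers of $\ln(1/\epsilon)$, the worst-case law is as follows.

| Number of domains | Samples per domain |
|---|---|
| $\ln E\le d$ | $d/(m\epsilon)$ |
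| $d\le\ln E\le d/\sqrt m$ | $d^4/(m\epsilon\ln^3E)$ |
| $d/\sqrt m\le\ln E\le d/\sqrt\epsilon$ | $d^2/(\epsilon\ln E)$ |
| $\ln E\ge d/\sqrt\epsilon$ | $d/\sqrt\epsilon$ |

**(2) The inverse linear criterion.** The learning bound of Zheng (2026) omits $\Delta$. Its proof bounds the training loss of pooled ERM by that of the per-domain minimizers, whereas the inequality runs the other way. For example, take two noiseless domains on one point with opposite labels. Every classifier has average relative loss $1/2$, whatever $N$ is.

Symmetrization gives the corrected bound $\Delta+C\sqrt{d\ln(EN+1)/(EN)}$ in expectation, which has no intercept. Our results show that the proposed term $d/(m\epsilon)$ is nevertheless the right requirement for verification when $E$ is polynomial, up to logarithms.

**(3) Other assessment tasks.** An estimator of $\Delta$ with error below $\epsilon/2$ yields a test. So does a valid upper confidence bound on the average relative loss that falls below $\epsilon$ on invariant domains. Our lower bounds apply to both. They draw the domains independently, so they also hold when domains come from a meta-distribution.

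**(4) Limitations.** The tests are not computationally efficient. For halfspaces with a vanishing margin, our bounds leave a gap when $md<\ln E<d/\sqrt m$. The lower bounds let the input distribution vary across domains, and they do not cover a common input distribution.

## 3 Related Works

**Samples per domain.** Massart and Nédélec (2006) establish the single-domain rate $d/(mN)$, up to a logarithm, which underlies the first regime. Aliakbarpour et al. (2024) and Alon et al. (2024) study when few examples per task suffice in meta-learning. Hanashiro et al. (2026) study multi-distribution learning under bounded label noise. In a single domain, Kong and Valiant (2018) estimate learnability from a sublinear sample under distributional assumptions, and Blais et al. (2021) give VC-type lower bounds for testing membership in a class. We know of no earlier determination of the trade-off between $E$ and $N$ for testing a shared Bayes classifier.

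**Polynomial methods.** Tian et al. (2017) and Vinayak et al. (2019) show that many coins, each tossed a few times, reveal the distribution of their biases more accurately than separate estimates do. Juditsky and Nemirovski (2002) show that testing positivity can be nearly as hard as estimation. The rates with a $\log^{-3/2}$ factor of Carpentier et al. (2021), for one-sided Gaussian contamination, are a scalar antecedent of our second regime.

The proof of Theorem 4 follows the Poisson moment-matching approach of Wu and Yang (2019). Its square-root limit parallels the approximate-degree bounds of Bun et al. (2018). The combination of duality and complex analysis is in the spirit of Polyanskiy et al. (2017). Square-root error amplification is familiar from quantum query complexity (Buhrman et al., 1999), and the rate $d/\sqrt\epsilon$ also appears in quantum PAC learning (Salmon et al., 2024). Hiding a planted solution by cancelling low-order coefficients is used by Feldman et al. (2015) and, for Massart halfspaces, by Diakonikolas et al. (2022).

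## 4 Conclusion

Many small domains suffice to learn the best common classifier, but they do not suffice to verify that it is optimal in each of them. We determined the worst-case cost of verification as a function of the number of domains, up to logarithmic factors in the accuracy. The cost stays near $d/(m\epsilon)$ until there are exponentially many domains, and it never falls below order $d/\sqrt\epsilon$. It remains open to find a combinatorial parameter that gives the intercept of each individual class.

## Appendix A

### A.1 Lemmas

**Lemma 5 (Duels).** *Let $t=\mathrm{err}_P(h)-\mathrm{err}_P(g)$ and $p=P(h\ne g)$. Let $w$ be the expected sign of the number of errors of $h$ minus that of $g$ on $n$ samples. If $t\le0$, then $w\le0$. If $t>0$, then*

$$w\ge c\min\{1,\ nt,\ t\sqrt{n/p}\}.$$

*In particular, (2) implies $w\ge c\min\{1,n\epsilon',\sqrt{nm\epsilon'}\}$.*

**Proof.** We may assume $p>0$. There are $M\sim\mathrm{Bin}(n,p)$ disagreements, each favoring $g$ with probability $(1+\beta)/2$, where $\beta=t/p$. This gives the first claim.

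For $M=2l+1$, the conditional expected sign vanishes at $\beta=0$ and has derivative

$$M\binom{2l}l4^{-l}(1-\beta^2)^l.$$

This is nonnegative, and it is at least $c\sqrt M$ for $0\le\beta\le M^{-1/2}$. The expected sign for $M=2l+2$ equals that for $M=2l+1$. It is therefore always at least $c\min\{1,\beta\sqrt M\}$.

If $np\ge1$, the Paley–Zygmund inequality gives $\Pr(M\ge np/2)\ge1/8$. If $np<1$, then $\Pr(M\ge1)\ge np/2$. These two cases prove the bound. ∎

**Lemma 6 (Guessing a classifier).** *Let $\delta\le1/2$. There is a randomized procedure that reads $Cd\ln(1/\delta)$ inputs from $P$ and outputs $g$ such that, for each $s\in\mathcal H$,*

$$\Pr\big[P(g\ne s)\le\delta\big]\ge\exp(-Cd\ln^2(1/\delta)).$$

**Proof.** We guess a run of boosting (Freund and Schapire, 1997). Take $T=\lceil7\ln(1/\delta)\rceil$ groups of $k_0=\lceil Cd\rceil$ inputs and label them by fair coins. Let $g_t\in\mathcal H$ be consistent with group $t$ if possible, and arbitrary otherwise. Output the majority vote.

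Let $e_t(x)$ count the classifiers among $g_1,\dots,g_t$ that disagree with $s$ at $x$. Let $D_t$ have density proportional to $3^{e_{t-1}}$ with respect to the input distribution. This density is at most $3^T$. Call round $t$ *good* if $D_t(g_t\ne s)\le1/4$.

Suppose the group were drawn from $D_t$ and labeled by $s$. Then, with probability at least $1/2$, every consistent member of $\mathcal H$ would have error at most $1/4$ (Blumer et al., 1989). By a change of measure, the actual round is good with conditional probability at least $\frac12(2\cdot3^T)^{-k_0}$. All rounds are thus good with probability at least $e^{-CdT^2}$.

In that case $\mathbb E_x3^{e_T(x)}\le(3/2)^T$. An error of the majority requires $e_T\ge T/2$. Hence $P(g\ne s)\le(\sqrt3/2)^T\le\delta$. ∎

**Lemma 7 (Two priors).** *Define $\mathrm{sep}(P,P')=\inf_h[\ell_P(h)+\ell_{P'}(h)]$, where $h$ ranges over all classifiers. Let $a,\kappa>0$, and let $\Pi_0,\Pi_1$ be finitely supported distributions on $\mathcal P(\mathcal H,m)$ such that:*

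- *the support of $\Pi_0$ is invariant;*
- *the two mixtures $\int P^{\otimes N}d\Pi_i$ are within total variation $1/(10E)$;*
- *$\mathbb E\min\{\mathrm{sep}(P,P'),a\}\ge\kappa a$ for independent $P,P'\sim\Pi_1$.*

*If $\epsilon\le\kappa a/6$ and $E\ge C/\kappa^2$, then $N^*(E)>N$.*

**Proof.** Draw the domains independently from one of the priors. The two laws of the dataset are within total variation $1/10$. We always have

$$\Delta\ge\frac1E\sum_{i\le E/2}\mathrm{sep}(P_{2i-1},P_{2i}).$$

Under $\Pi_1$, Chebyshev's inequality therefore gives $\Delta\ge\kappa a/6$ with probability at least $9/10$. A test would accept with probability at least $2/3$ under $\Pi_0$ and at most $1/3+1/10$ under $\Pi_1$. These differ by more than $1/10$, a contradiction. ∎

**Lemma 8 (Duality).** *Let $\mathcal V\subset\mathbb R^n$ be compact, let $y\in\mathbb R^n$, and let $A,B>0$. Suppose that $\langle\phi,y\rangle\le A$ whenever $\|\phi\|_\infty\le B$ and $|\langle\phi,v\rangle|\le1$ for all $v\in\mathcal V$. Then there is a finite combination $\sum_l\lambda_lv_l$ of members of $\mathcal V$ with*

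$$\sum_l|\lambda_l|\le A,\qquad\Big\|y-\sum_l\lambda_lv_l\Big\|_1\le A/B.$$

**Proof.** The convex hull of $\mathcal V$, $-\mathcal V$ and the $\ell_1$ ball of radius $1/B$ is compact. The stated vectors $\phi$ form its polar. By the bipolar theorem, the hull contains $y/A$. ∎

**Lemma 9 (Planted families).** *If a planted family satisfies (4), then $N^*(E)>N$.*

**Proof.** Apply Lemma 8 with $y=\mathbb E_wP_{G_w}^{\otimes N}$, $\mathcal V=\{P^{\otimes N}:P\in\mathcal N\}$, $A=2$ and $B=100E$. Split the combination into positive and negative parts $\lambda_\pm$, viewed as measures on $\mathcal N$.

Let $\Pi_0$ be the normalization of $\lambda_+$. Let $\Pi_1$ be the normalization of $\lambda_-$ plus the law of $P_{G_w}$. Before normalization, the second measure has mass in $[1,3]$, and the two mixtures are within $1/(50E)$ in $\ell_1$. After normalization, they are within total variation $1/(50E)$.

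A draw from $\Pi_1$ is planted with probability at least $1/3$. By (3), Lemma 7 applies with $\kappa=1/(9\cdot4\cdot17)$, and $a=4000\epsilon$ satisfies $\epsilon\le\kappa a/6$. ∎

The remaining lemmas control growth in the complex plane. Bernstein's classical inequality bounds a degree-$K$ polynomial at $x\in\mathbb C$ by $\max_\pm|x\pm\sqrt{x^2-1}|^K$ times its maximum modulus on $[-1,1]$. Substituting $x=4t-1$ and using $3+\sqrt{10}<e^2$ gives

$$\max_{|t|\le1/2}|p(t)|\le e^{2K}\max_{t\in[0,1/2]}|p(t)|\qquad(\deg p\le K).\tag{9}$$

**Lemma 10 (Growth).** *Let $J\ge1$, $0<r\le1/2$, $r\le\mu\le1$ and $\Psi=\Psi_\mu(J,r,E)$. Let $\psi$ be entire, with $|\psi(t)|\le1+t/r$ on $[0,1/2]$. Suppose that for $r\le|t|\le1/2$,*

$$\ln|\psi(t)|\le\min\Big\{\Psi,\ \ln(100E)+\Psi\min\{|t|,\mu|t|^2/r\}\Big\}.$$

*Then $\ln|\psi(t)|\le20J\sqrt{|t|/r}$ for $|t|\le r$.*

**Proof.** We first find $R\in[r,1/2]$ and $L$ such that $\ln|\psi|\le L$ on $|t|=R$ and $L/\sqrt R\le9J/\sqrt r$.

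If $r\Lambda^2\le1/2$, take $R=r\Lambda^2$. Then $\sqrt r\le1/\Lambda$, so

$$\Psi\min\{R,\mu R^2/r\}\le\frac J{r\mu\Lambda^3}\cdot\frac{\mu R^2}r+\frac{2J}{r\Lambda}\cdot R=3J\Lambda.$$

Since $\ln(100E)\le5J\Lambda$, we can take $L=8J\Lambda$.

Otherwise $1/\Lambda<\sqrt{2r}$. Together with $\mu\ge r$, this gives $\Psi\le6J/\sqrt r$. Take $R=1/2$ and $L=\Psi$.

On the upper half of the unit disc, consider

$$F(z)=\psi(Rz^2)\big/\big(1-iz\sqrt{R/r}\big)^2.$$

This function is analytic, with $|F|\le1$ on the diameter and $|F|\le e^L$ on the arc. The harmonic measure of the arc at $z$ is

$$\frac2\pi\arg\frac{1+z}{1-z}\le\frac4\pi\arctan|z|\le2|z|.$$

The maximum principle for $\ln|F|$ gives $\ln|F(z)|\le2L|z|$. Every $t$ with $|t|\le R$ equals $Rz^2$ for some $z$ in the closed half-disc. Hence

$$\ln|\psi(t)|\le2L\sqrt{|t|/R}+2\sqrt{|t|/r}\le20J\sqrt{|t|/r}.\qquad∎$$

**Lemma 11 (Taylor coefficients).** *In the setting of Section 2.3, let $f$ be admissible and $J\ge1$. There is an absolute constant $C_0$ such that*

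$$|K_j(v_1,\dots,v_j)|\le\Big(\frac{C_0\max\{1,J/j\}^2}r\Big)^j$$

*holds in each of the following cases:*

*(i) $0<r\le1/2$, $2N\le\Psi_1(J,r,E)$, and the $v_l$ are probability vectors.*

*(ii) $a\le r\le m$, $3(r/a)N\le\Psi_m(J,r,E)$, and $0\le v_l\le U$.*

**Proof.** In each case the allowed vectors form a convex set. Fix $v$ in that set and let $\psi(t)=f(\bar P+tu(v))$.

For $t\in[0,1/2]$, the argument lies in $\mathcal N$, so $|\psi(t)|\le1$. By (9), $\ln|\psi(t)|\le2N$ for $|t|\le1/2$. For all complex $t$,

$$|\psi(t)|\le100E\,\|\bar P+tu(v)\|_1^N\le100E\,e^{2N|t|}.$$

In case (ii), use Cauchy–Schwarz, (6), and the fact that $u(v)$ has total mass zero. They give

$$\|\bar P+tu(v)\|_1^2\le1+6m|t|^2/a,$$

and hence also $|\psi(t)|\le100E\,e^{3Nm|t|^2/a}$.

Lemma 10 therefore applies, with $\mu=1$ in case (i) and $\mu=m$ in case (ii). Cauchy's estimate on the circle of radius $r\min\{1,j/J\}^2$ yields

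$$|K_j(v,\dots,v)|\le\big(e^{20}\max\{1,J/j\}^2/r\big)^j.$$

For nonempty $T\subseteq[j]$, let $v_T$ be the average of $v_l$ over $l\in T$. It lies in the same convex set. The polarization identity is

$$K_j(v_1,\dots,v_j)=\frac1{j!}\sum_{T\ne\emptyset}(-1)^{j-|T|}\,|T|^j\,K_j(v_T,\dots,v_T).$$

Since $2^jj^j/j!\le(2e)^j$, the lemma holds with $C_0=2e^{21}$. ∎
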